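\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\greedy}{\textsc{Greedy}}
\newcommand{\hide}{\textsc{Hide}}
\newcommand{\lat}{\textsc{LatticeGreedy}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\tOm}{\tilde\Omega}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}

\title{Deterministic Submodular Knapsack\\ with a Subquadratic Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a deterministic $(1-e^{-1})$-approximation for maximizing a monotone submodular function under a knapsack constraint. For $n$ elements with integer weights and capacity $W$, it makes $n^{2-c_0}(\log 2W)^{O(1)}$ value queries, where $c_0>0$ is an absolute constant. Enumeration of pairs needs $O(n^4)$ queries, and the best previous deterministic bound is $O(n^2)$.
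\end{abstract}

\section{Introduction}

A function $f:2^E\to\mathbb R_{\ge0}$ is \emph{submodular} if the gain $f(A\cup\{a\})-f(A)$ from a new element never increases as $A$ grows. It is \emph{monotone} if this gain is never negative. In the \emph{monotone submodular knapsack} problem (MSK) we are given a value oracle for such a function on $n$ elements, positive integer weights $w$, and an integer capacity $W$. We seek a most valuable set of weight at most $W$.

For unit weights the greedy algorithm has ratio $1-e^{-1}$ \cite{NWF78}, and polynomially many queries cannot give a better constant \cite{NW78}. Following \cite{KMS99}, Sviridenko \cite{Sv04} obtained this ratio for MSK with $O(n^5)$ queries, by extending every triple greedily. Kulik, Schwartz and Shachnai \cite{KSS21}, and independently Feldman, Nutov and Shoham \cite{FNS20}, showed that pairs suffice, which gives $O(n^4)$ queries. Ene and Nguyen \cite{EN19} use nearly linearly many queries, but lose an additive $\eps$ in the ratio and pay a factor $(1/\eps)^{O(1/\eps^4)}$.

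The closest work is that of Jiang, Chen, Zhang, Yang and Chen \cite{JCZYC26}. They ask how many queries a deterministic algorithm needs for the exact ratio $1-e^{-1}$. They prove an upper bound of $O(n^2)$, and a lower bound of $\Omega(n^{4/3})$ which holds for unit weights. We lower the exponent of the upper bound.

\begin{thm}\label{thm:main}
There are absolute constants $c_0,C_0>0$ and a deterministic polynomial time $(1-e^{-1})$-approximation for MSK which makes $O\big(n^{2-c_0}(\log 2W)^{C_0}\big)$ value queries.
\end{thm}

The bound is polynomially smaller than $n^2$ whenever $W$ has at most $n^{c_0/(2C_0)}$ bits. We do not improve on \cite{JCZYC26} for weights of unrestricted length. Our constant $c_0$ is very small, and the subquadratic bound is for queries, not for arithmetic operations.

The idea is easiest to see when an optimal solution consists of $k$ elements of nearly equal weight. Then $k$ greedy steps give $1-(1-1/k)^k$, which exceeds $1-e^{-1}$ by half the gain of one step. If the last step does not fit, a whole step is lost. Earlier algorithms pay for this by finding an element of the optimum. We instead make the unused capacity smaller than half a step. Suppose each step imitates a random element of the optimum. The total weight is then nearly symmetric around $W$, so the unused capacity averages half a step. We break this tie by keeping a few choices fractional, and deciding at the end whether to round them with little noise or with much. A dynamic program with about $k^{3/2}$ states dominates the random process without knowing the optimum. For $k\gg\sqrt n$ a simpler algorithm applies.

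Several ingredients are known. Lazy evaluation comes from \cite{Mi78,BV14,EN19}. The use of constantly many fractional choices, each the cheapest one of a guessed value, follows \cite{BV14,EN19}. Poisson clocks appear in \cite{CCPV07,GKSS26}, and tables of value against weight in \cite{IK75,QSYT17}. A modified density as in Lemma~\ref{lem:snap} is used in \cite{JCZYC26}, and Lemma~\ref{lem:large} adapts their idea of repeating the greedy procedure on fresh elements.

Sections~\ref{sec:greedy} and~\ref{sec:table} present the algorithm. Section~\ref{sec:lattice} shows that it can fail only if the optimal weights lie near a lattice. Sections~\ref{sec:round} and~\ref{sec:last} rule out failure in that case.

\section{The Greedy Procedure}\label{sec:greedy}

We write $f_S(A)=f(S\cup A)-f(S)$. For real $z$, $\{z\}$ is its fractional part and $\|z\|$ is its distance to $\mathbb Z$. We assume that $n$ is large, delete elements heavier than $W$, and multiply all weights and $W$ by $n$. For each power of two up to $W$ we add $2n$ dummy elements of that weight. They have no value and need no queries.

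The \emph{cost} of a set is $c(S)=w(S)/W$. Fix an optimal solution $O$, padded with dummies of cost at most $1/n$ so that $c(O)=1$. Define
\[
\sigma=\sum_{o\in O}c_o^2,\qquad k=1/\sigma,\qquad L=\ln k .
\]
We use freely that $c_o\le\sqrt\sigma$ and that $c(A)\le\sqrt{|A|\sigma}$ for $A\subseteq O$. The total cost $\mu(r)$ of the elements of $O$ with $c_o>r$ satisfies $\mu(r)\le\sigma/r$ and $\int_0^\infty\mu=\sigma$.

Scale $f$ so that $f(O)\ge1$. For a set $S$ put
\[
R=1-f(S),\qquad r=1-c(S),\qquad x_a=f_S(a)/R,\qquad \psi=\ln R+1-r .
\]
Then $\sum_{o\in O}x_o\ge1$. Adding $a$ changes $\psi$ by $\ln(1-x_a)+c_a\le c_a-x_a$.

The procedure $\greedy$ with precision $\eps\le1/10$ repeatedly adds an element that fits and whose \emph{density} $x_a/c_a$ is within a factor $1-\eps$ of the best such element. It stores an upper bound on each marginal value and queries the element that looks best. It accepts the element if the bound was accurate within $1-\eps$, and otherwise updates the bound. Marginal values below $n^{-4}\max_af(\{a\})$ are treated as zero. Their total is dominated by every error term below, and we ignore it. A run makes $O(n\log n/\eps)$ queries.

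\begin{lemma}\label{lem:greedy}
Let $\bar\sigma\ge\sigma$ and let all costs be at most $\sqrt{\bar\sigma}$. If $\greedy$ extends a set $S$ with $r\ge10\sqrt{\bar\sigma}$ to a set $S'$ with $R(S')\ge1/3$, then $\psi(S)\ge1+\ln R(S')-O(\bar\sigma+\eps)$.
\end{lemma}
\begin{proof}
While $r\ge\sqrt{\bar\sigma}$, each step has density at least $1-\eps$. Suppose $\max_ox_o/c_o>2$ at all steps with $r\in[\sqrt{\bar\sigma},10\sqrt{\bar\sigma}]$. These steps lower $\psi$ by more than $\sqrt{\bar\sigma}$, and we are done.

Otherwise $x_o\le2c_o$ for all $o$ at one of these steps, and so $x_o\le6c_o$ from then on. The density of each later step is at least $(1-\eps)(1-6\mu(r))$, and the run continues while this is positive. Integrate over $r$.
\end{proof}

\begin{lemma}\label{lem:large}
If $k\ge n^{1/2+2c_0}$, then $O(n^{2-2c_0}\log^2n)$ queries give a $(1-e^{-1})$-approximation.
\end{lemma}
\begin{proof}
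Let $f(O)=1$, $\bar\sigma=n^{-1/2-2c_0}$, $\tau=n^{-1/2-c_0}$ and $\eps=1/\lceil3n\tau\rceil$. Delete the elements of cost above $\sqrt{\bar\sigma}$, and mark those of cost above $\tau$. Repeat the following $1/\eps$ times, with precision $\eps/\ln n$. Run $\greedy$ with the densities of marked elements divided by $1+\eps$, until its set $S$ has cost at least $1/2$. Complete $S$ by the ordinary $\greedy$, and then mark $S$.

Suppose every run ends with $R>1/e$. Let $U$ be the marked set before a run, and let $y=c(O\cap U)$. The first part gives
\[
-\ln R(S)\ge\frac{c(S)+\eps\,c(S\cap U)}{1+\eps y}-o(\eps).
\]
After it, while $r\ge0.1$, the best density is at least $1/(1-c(O\cap S))$. As $\bar\sigma=o(\eps)$, Lemma~\ref{lem:greedy} yields
\[
\eps\,c(S\cap U)+0.3\,c(O\cap S)\le\eps y+o(\eps).
\]
Initially $y\le\bar\sigma/\tau=o(1)$, and each run raises $y$ to at most $(1+4\eps)y+o(\eps)$. Hence $y=o(1)$ and $c(S\cap U)=o(1)$ in all runs. Each run therefore marks new non-dummy elements of total cost at least $0.4$. But the initially unmarked non-dummy elements have total cost at most $n\tau<0.4/\eps$, a contradiction.
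\end{proof}

From now on $k\le n^{1/2+2c_0}$. The algorithm uses $\sigma$ only to set thresholds, rates and precisions, and an upper estimate within a factor $1+(\ln n)^{-100}$ serves equally well. It tries polylogarithmically many estimates in the range $k\le n^{1/2+2c_0}$. We write $\sigma$ for the right one, and delete all elements of cost above $\sqrt\sigma$.

There are three further parameters: integers $T,d$ and a precision $\alpha$, with $1/\alpha$ an integer. We multiply all weights and $W$ by $1/\alpha$. For $k>k_0$, $T$ and $d$ are the constants of Section~\ref{sec:round} and $\alpha=\Theta(k^{-\gamma})$. Here $\gamma\le10^{-4}$ is small in terms of $d$, and $k_0$ is large in terms of $\gamma$. For $k\le k_0$ all three parameters are constants, chosen in Lemma~\ref{lem:bounded}.

Put $\zeta=\alpha^{0.9}\sigma$. Given a target $V$ between $\max_af(\{a\})$ and the optimal value, replace $f$ by $\min\{f,V\}/((1-\zeta)V)$. Then $f\le2$ and $f(O)\ge1+\zeta$. Our goal is the following.

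\begin{prop}\label{prop:main}
For every such $V$, Algorithm~\ref{alg:main} finds a feasible set with $R\le e^{-1-5\zeta}$.
\end{prop}

Until the end of Section~\ref{sec:last} we assume the contrary. That is, every feasible set formed by the algorithm satisfies
\begin{equation}\label{eq:fail}
\psi\ge-r-5\zeta .
\end{equation}
In the next two lemmas $k>k_0$, and $\greedy$ has precision $\alpha\sigma$. The algorithm forms all the sets built in their proofs. The notation $o(\cdot)$ refers to $k\to\infty$, and $\tO,\tOm$ hide powers of $L$.

\begin{lemma}\label{lem:snap}
For $30\sqrt\sigma\le\tau=o(1)$ we can find a set $S_\tau$ with $r\in[\tau,3\tau]$, $\psi\le-\sigma/2+o(\sigma)$, and $x_a\le(1+O(\sigma/\tau))c_a$ for every element $a$.
\end{lemma}
\begin{proof}
Until $r\le3\tau$, run $\greedy$ with $-\ln(1-x_a)/c_a$ in place of the density. For $\Lambda=1+\sigma/2-\sigma^{3/2}$ we have $\sum_o(1-e^{-\Lambda c_o})\le1$, so the best score is always at least $\Lambda$. This gives the bound on $\psi$. Continue with the ordinary $\greedy$. By Lemma~\ref{lem:greedy} and \eqref{eq:fail}, $\psi$ falls by only $O(\sigma)$ during the steps with $r\in[\tau,3\tau]$. Let $S_\tau$ be the set preceding the step of least density among them.
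\end{proof}

Call $o\in O$ \emph{tiny} if $c_o\le\sigma/3$, and let $\cT$ be the set of tiny elements.

\begin{lemma}\label{lem:tiny}
We have $c(\cT)\le L\sigma$ and $f_\emptyset(\cT)=O(L\sigma)$.
\end{lemma}
\begin{proof}
Suppose $c(\cT)>L\sigma$, and let $\tau=L^{-1/2}$. From $S_\tau$, run $\greedy$ on the elements of cost at most $\sigma/3$ until it has added a set $A$ of cost at least $2\sigma$. Meanwhile all densities are at most $1+O(\sigma/\tau)$. Hence $\sum_\cT x_o\ge c(\cT)-O(\sigma/\tau)=(1-o(1))c(\cT)$, and $\psi$ grows by $o(\sigma)$.

All later densities are at most $1+O(\tau)$. Continue with the ordinary $\greedy$ until $r<2\sigma$. Its steps have density at least $1-O(\tau\mu(r)+\alpha\sigma)$. Then ignore the capacity and continue on the elements of cost at most $2\sigma$ until $r<0$. These steps have density $1-o(1)$. Finally, delete elements of $A$ until the set is feasible. Deleting $a$ loses at most $(1+o(1))c_aR$. The result has $r<\sigma/3$ and $\psi\le-\sigma/2+o(\sigma)$, contradicting \eqref{eq:fail}.

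For the second claim, run $\greedy$ from $\emptyset$ on the elements of cost at most $\sigma/3$ until the cost reaches $L\sigma$. This gains at least $f_\emptyset(\cT)/3$. Complete the set by $\greedy$ and apply Lemma~\ref{lem:greedy}.
\end{proof}

\section{A Table Based Algorithm}\label{sec:table}

Below, $q$ stands for any factor of the form $(\alpha^{-1}\log(nW))^{O(1)}$.

\paragraph{States, moves and types.}
A \emph{state} $X$ consists of a set $S$ and a list of at most $d$ sets, its \emph{entries}. A \emph{realization} of $X$ is the union of $S$ with some entries. The weight $w(X)$ is $w(S)$. The value $F(X)$ is the expected value of a realization that takes each entry independently with probability $1/T$. It is computed exactly with $2^d$ queries. We write $X+A$ for the state with $A$ added to $S$, and $F_X(A)=F(X+A)-F(X)$.

The \emph{moves} of $X$ are $\emptyset$, all singletons, and, for each $i\le\log_2(2W)$, all prefixes of $\greedy$ with precision $\alpha$ for $F_X$ on the elements of weight at most $2^i$. Evaluating them takes $nq$ queries.

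For the analysis, repeatedly remove from $\cT$ its most expensive element, as long as that element costs more than $\alpha^2$ times the current total. At most $\alpha^{-2}\ln W+1$ elements are removed. Let $\cT'$ be what remains. The \emph{types} are the elements of $O\setminus\cT'$ and, if $\cT'\ne\emptyset$, $1/\alpha$ \emph{virtual} types of cost $\alpha c(\cT')$ each. Virtual types count as tiny. For $k>k_0$, passing to types changes $\sum c_o^2$ by $O(L\sigma^2)$, which is negligible.

Put $m_o(X)=F_X(o)$ for a real type and $m_o(X)=\alpha(1-4\alpha)F_X(\cT')$ for a virtual one. These numbers do not increase when $S$ grows.

\begin{lemma}\label{lem:types}
We have $\sum_om_o(X)\ge1-F(X)$. For each type $o$, some move of cost at most $c_o$ gains at least $m_o(X)$.
\end{lemma}
\begin{proof}
The first claim holds since $f(O)\ge1+\zeta$ and $4\alpha f_\emptyset(\cT')\le\zeta/2$. The latter follows from Lemma~\ref{lem:tiny} if $k>k_0$, and from the smallness of $\alpha$ otherwise.

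For a virtual type, take the least $2^i$ that bounds the weights in $\cT'$, and the longest prefix of cost at most $c_o$. If it gains less than $\alpha F_X(\cT')$, then its cost is at least $(1-2\alpha)c_o$, and its gain per unit of cost is at least $(1-\alpha)^2F_X(\cT')/c(\cT')$.
\end{proof}

\paragraph{Tables.}
A \emph{table} starts from a pool of states, a floor $\phi$, and an interval of integer budgets in $[0,4W]$. The interval is cut into $\lambda$ \emph{blocks} of length $\sigma W$. Put
\[
\eta=\frac{\alpha\sigma}{\ln5W},\qquad\rho=\lceil\alpha^{-3}\ln5W\rceil,\qquad\eps=\frac{\alpha\sigma}{\rho\lambda}\le\eta .
\]
The blocks are processed in increasing order, in $\rho$ rounds each. In a round, consider the states of the pool with value in $[\phi,\phi+\lambda\sigma/\alpha^2]$, and define
\[
\Phi(b)=\max_{X:\,w(X)\le b}\big(F(X)+\eta\ln(b+1-w(X))\big).
\]
We \emph{select} a set of states that attains $\Phi(b)$ within $\eps$ at every $b$ in the block where it is defined. For each selected $X$ and each move $A$ of $X$, we add $X+A$ to the pool. The small reward for unused budget is what keeps the table small.

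\begin{lemma}\label{lem:size}
A table needs to select only $\lambda^{3/2}q$ states.
\end{lemma}
\begin{proof}
On integers, $e^{\Phi/\eta}$ is the maximum of the lines $e^{F(X)/\eta}(b+1-w(X))$, so it is convex. Cut the block into maximal intervals on which both this function and the slope of its maximizer grow by a factor of at most $1+\sqrt{\eps/\eta}$. On each interval, the maximizer at the left end is within a factor $1+\eps/\eta$ of the maximum. We select it.

The logarithms of the function and of the slope differ by at most $\ln5W$. So a round selects $O\big(\sqrt{\eta/\eps}\,(\Delta\Phi/\eta+\ln5W)\big)$ states, where $\Delta\Phi$ is the increase of $\Phi$ over the block. The pool only grows. Hence, for a fixed round number, the increases sum to $O(\lambda\sigma/\alpha^2)$ over the blocks.
\end{proof}

A \emph{position} consists of a round, a budget $b$ in its block, and the state $X$ selected for $b$. For a position we redefine
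\[
R=1-F(X)-\eta\ln(b+1-w(X))-\alpha\sigma+\eps\cdot(\text{number of rounds left in the table}),
\]
so that $1-F(X)-2\alpha\sigma\le R\le1-F(X)$. We put $x_o=m_o(X)/R$ and $\psi=\ln R+1-r$, where $r=1-b/W$ if there are no entries.

A \emph{step of type $o$} leads to the position with budget $b+c_oW$, in the next round of the same block or the first round of a later block. By Lemma~\ref{lem:types},
\begin{equation}\label{eq:step}
\sum_om_o\ge R,\qquad\text{and a step of type $o$ lowers $R$ by at least $m_o$.}
\end{equation}
A state of the initial pool with $w(X)\le b$ gives a position at $b$ with $R\le1-F(X)+\eps$. So passing from one table to another raises $R$ by $O(\alpha\sigma)$. Positions without entries satisfy \eqref{eq:fail} with $O(\zeta)$ in place of $5\zeta$.

A path may take only $\rho$ steps in a block. For $k>k_0$, at most four of these have a type that is not tiny. We use tiny types only in Poisson processes, in which the expected number of tiny steps is $O(\alpha\rho)$. The limit is thus exceeded with probability $k^{-\omega(1)}$, which we neglect.

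\paragraph{Adding an entry.}
A \emph{long} table has budgets $[0,W]$ and floor $0$. The operation $\hide$ turns a long table into several long tables whose states have one more entry.

First split the states selected in each round into cells by $\lfloor F/\eta\rfloor$. Split each cell into \emph{groups} by $\lfloor\log_{1.1}(1+w(X)-w_0)\rfloor$, where $w_0$ is the least weight in the cell. The proof of Lemma~\ref{lem:size} shows that there are $kq$ groups. Moreover,
\begin{equation}\label{eq:group}
\text{if $X$ is selected for $b$, then every $X'$ in its group has $w(X')\le b$ and $|F(X')-F(X)|\le\eta$.}
\end{equation}
Indeed, near-optimality of $X$ gives $b+1-w_0\le e^2(b+1-w(X))$. Hence $w(X')-w(X)\le0.1(1+w(X)-w_0)<b+1-w(X)$.

For each group, let $\phi$ be its least value. Build an \emph{entry table} with floor $\phi$ and budgets $[0,4\sqrt\sigma W]$. Its pool consists of all $X+A$ with $X$ in the group and $A$ a move of $X$. In this table only the elements added to a member of the group count towards the weight.

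Now fix a multiple $g\le3\sqrt\sigma$ of $\alpha\sqrt\sigma$. For each group, consider the multiples of $\alpha\sigma$ within $\sigma/\alpha^2$ of $\phi+g(1-\phi)$. For each of them, find the state $X'+A$ with the cheapest $A$ that reaches this value in the pool of the entry table. The state $X'$ with the new entry $A$ is a \emph{candidate}. Sort all $kq$ candidates by $w(A)$. Each prefix of this list whose length is a multiple of $\lceil\alpha^2k\rceil$ is the pool of a new long table. Over all $g$, this gives $q$ tables.

\begin{algorithm}[h]
\DontPrintSemicolon
Build the long table with pool $\{\emptyset\}$, and all tables obtained from it by at most $d$ applications of $\hide$.\label{s:hide}\;
Build the long table whose pool consists of all realizations of all states formed in Step~\ref{s:hide}.\label{s:plain}\;
\If{$k>k_0$}{
Form the sets of Lemma~\ref{lem:tiny}, and $S_{\iota_0}$ for $\iota_0=k^{-0.48}$. Run $\lat$ (Section~\ref{sec:last}).\;
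Build the \emph{window table}, with budgets $[(1-4\iota_0)W,W]$ and floor $1-e^{-1+5\iota_0}$. Its pool consists of all sets formed in Step~\ref{s:plain} or by $\lat$.\label{s:window}\;
For each set $S$ selected in Step~\ref{s:window}, and for $S=S_{\iota_0}$, complete $S$ by $\greedy$, and build a \emph{rooted table} with pool $\{S\}$ and the same budgets and floor.\label{s:root}\;
}
Return the best feasible set formed.\;
\caption{The algorithm for a given target $V$}\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:queries}
Apart from $\lat$, Algorithm~\ref{alg:main} makes $nk^{1.9}(\log nW)^{O(1)}$ queries.
\end{lemma}
\begin{proof}
There are $q^{d}$ long tables. Each selects $k^{3/2}q$ states and has $kq$ entry tables, which select $k^{3/4}q$ states each. The window table and each rooted table select $k^{0.78}q$ states. Each completion in Step~\ref{s:root} makes $nkq$ queries. The total is $nk^{1.78}q^{d+1}$, and $\gamma$ is small in terms of $d$.
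\end{proof}

We will use the following consequence of submodularity. Split the entries of a state into lists, and add to $S$ a uniformly random choice of $a_i$ entries from the $i$th list. The expected value is nondecreasing and concave in each $a_i$. If the $i$th list has $N_i$ entries, then independent counts $a_i\sim\mathrm{Bin}(N_i,1/T)$ give expected value $F(X)$.

\begin{lemma}\label{lem:bounded}
Proposition~\ref{prop:main} holds for $k\le k_0$.
\end{lemma}
\begin{proof}
Choose $1/\delta$ to be an integer that is large in terms of $k_0$. Then choose $T$ large, $d=(1+\delta^{-3})T$, and $\alpha$ small. Let $\cH$ consist of the most expensive type $o_1$ and the next $\delta^{-3}$ types, the latter split into $1/\delta$ batches of equal size. Let $s$ be the least cost of a batch, and let $C=1-c(\cH)$. If there are too few types, put all of them in $\cH$ and use no batches.

For time $1-\delta$, let each type outside $\cH$ take steps at Poisson rate $1$. Let each $o\in\cH$ add an entry at rate $T$. For small $\alpha$, $\hide$ tries all values and all prefixes. So by \eqref{eq:group} this arrival can lower $R$ by $m_o/T-O(\alpha)$, while passing to a table in which every new entry costs at most $c_o$. By \eqref{eq:step}, $e^tR$ is a supermartingale up to a total error $O(d\alpha)$.

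Types outside $\cH$ cost at most $\delta^2s$. By Chebyshev's inequality, their steps cost more than $C+s$ with probability at most $\delta^2sC/(\delta C+s)^2\le\delta$. With probability $1-O(\delta)$, each $o\in\cH$ has between $T/2$ and $T$ entries and there are fewer than $\rho$ steps. Stop the process if an upper limit is exceeded. Some outcome then meets all these conditions and has $F(X)\ge1-1/e-O(\delta)$.

Let $\varphi(a)$ be the expected value with $a$ random entries of $o_1$ and one of each other type in $\cH$. Let $B$ be the binomial count of $o_1$, so that $\E B\in[1/2,1]$. By concavity, $\varphi(1)\ge\E\varphi(B)\ge F(X)$. Dropping a random batch loses at most $2\delta$ in expectation, and makes the realizations with $a=1$ feasible. Thus $\varphi(1)-\E\varphi(B)=O(\delta)$.

For $a=0$, dropping a batch leaves $r\ge c_{o_1}\ge1/k_0$. At any position with this much room, some feasible move gains $c_{o_1}/100$. Indeed, if no element of $O$ does, then those of cost above $c_{o_1}/4$ have total marginal value at most $0.04$, and a greedy prefix does. Hence $\varphi(1)-\varphi(0)\ge1/(200k_0)$. Since $\varphi\le2$, at $a_0=\lceil600k_0\rceil+1$ the function $\varphi$ lies at least $1$ below the line through its first two values. Therefore $\varphi(1)-\E\varphi(B)\ge\Pr[B=a_0]$. This probability is bounded below in terms of $k_0$ alone, a contradiction.
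\end{proof}

From now on $k>k_0$.

\begin{lemma}\label{lem:floor}
Let $X=(S;H_1,H_2,\dots)$ be formed in Step~\ref{s:hide} or~\ref{s:plain}, or selected in Step~\ref{s:window}. Let $b_0\ge c(S)$ and $c(H_i)\le b_i=O(\sqrt\sigma)$. If $r=1-b_0-\sum_{i\ge1}b_i/T$ is at least $L\sqrt\sigma$, then $\ln(1-F(X))+1-r\ge-O(L\sigma)$.
\end{lemma}
\begin{proof}
For Step~\ref{s:window} this is Lemma~\ref{lem:greedy}. Otherwise assume that the left side is negative. By Jensen's inequality, some realization has no larger $\psi$. Enter the table of Step~\ref{s:plain} with it. While $r>3\iota_0$, take a step of the densest type that is not tiny. By Lemma~\ref{lem:tiny}, its density is $1-O(L\sigma)$ or more. Then pass to the window table.
\end{proof}

\section{Filling the Knapsack}\label{sec:lattice}

The types with costs in $[\sigma/3,1.05\sigma]$ have total cost $\Omega(1)$. So for some $u_0$ in this range, the set $G$ of types with costs in $[u_0,(1+1/L)u_0]$ has $c(G)=\Omega(1/L)$. We use $G$ for the last steps.

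Suppose the root of a rooted table comes from a position, or is a set, with $\psi\le O(\sigma)$ and $r=O(\iota)$, where $\sqrt\sigma\le\iota\le\iota_0$. All states of the table contain the root. So at all its positions
\begin{equation}\label{eq:excess}
x_o-c_o\le p_o:=2\,(x_o^{\rm root}-c_o)^++O(\iota)c_o,\qquad\text{and hence}\qquad\sum_{o\in A}(x_o-c_o)\ge-\sum_{o\notin A}p_o
\end{equation}
for every set $A$ of types.

A \emph{frame} on a set $Q$ of types is a number $v>0$ with a representation
\[
c_o/v=j_o/2+\theta_o\quad(o\in Q),\qquad j_o\in\mathbb Z,\qquad\sum_{o\in Q}\theta_o=0 .
\]
Its \emph{norm} is $Z=(\sum_Q\theta_o^2)^{1/2}$. A type is \emph{odd} if $j_o$ is odd. A representation with nonzero sum is \emph{centered} by subtracting $s=\sum_Q\theta_o/c(Q)$ from $1/v$, and $sc_o$ from each $\theta_o$. This moves the vector $\theta$ by at most $|s|\sqrt\sigma$.

Define $h_\nu(z)=\min\{2,\ \{z\}+\nu/\{z\}\}$, with $0/0=0$. The next lemma says that in a good frame the capacity left unused is governed by $\{r/v\}$. It is proved in Appendix~\ref{app:run}.

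\begin{lemma}\label{lem:run}
Let $k^{-0.499}\le\iota\le\iota_0$ and $u=(1+o(1))u_0$. Consider a frame with $v\in\{u,u/2\}$, $c(Q)\ge1-k^{-0.04}$, $Z=O(k^{0.245})$ and $O(k^{-0.002}/\iota)$ odd types. Let $\cJ=\{o\in Q:j_o\equiv2\bmod4\}$. If $v=u/2$ and $|\cJ|<k^{0.8}$, assume $|\cJ|\iota\ge k^{0.001}$ and put $\chi=1/2$. Otherwise put $\chi=0$.

Then, for every real $z$, every position with $r=\Theta(\iota)$ in a rooted table obeying \eqref{eq:excess} satisfies
\[
\psi\ge-v\big(\chi+h_\nu(z)\big)-\tO\Big(k^{0.2}\sum_o(c_o+\sigma)p_o+\iota\sum_{o\notin Q}p_o+\sigma Z\sqrt\iota\Big)-O(\zeta),
\]
where $\nu=\tO(Z\sqrt\iota)+3\|r/v-z\|$.
\end{lemma}

For $u>0$, let $\theta_o(u)\in[-1/4,1/4)$ be the remainder of $c_o/u$ modulo $1/2$. A \emph{class of scale $y$}, for $y=0.1\cdot2^i$ with $i\in\mathbb Z$, is a set of types with $|\theta_o(u)|\in(y,2y]$ that agree in the sign of $\theta_o(u)$ and in the parity of $2(c_o/u-\theta_o(u))$.

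\begin{lemma}\label{lem:steer}
Start at any real number, and subtract $c_o/u$ along any sequence of types from a class of scale $y$. Within $O(1/y)$ subtractions the fractional part lies in $[0.05,0.45]$.
\end{lemma}
\begin{proof}
If the parity is even or $y\ge0.1$, each subtraction moves around $\mathbb R/\mathbb Z$ in the same direction, by between $y$ and $0.4$. Otherwise this holds for each pair of subtractions.
\end{proof}

\begin{lemma}\label{lem:quiet}
For some $u=(1+o(1))u_0$ we have $\sum_o\theta_o(u)^2\le k^{0.49}$.
\end{lemma}
\begin{proof}
Let $\mu=k^{-0.05}$. Choose $u\in[0.9u_0,1.1u_0]$ and the least $\Delta$ such that $Q=\{o:|\theta_o(u)|\le\Delta\}$ has cost at least $1-\mu$. Most of $G$ lies in $Q$, and $|c_o/u-1|\le\Delta$ on $G\cap Q$. We work in the table rooted at $S_{\iota_0}$, where $p_o=O(\iota_0)c_o$ and initially $\psi\le-\sigma/2+o(\sigma)$. Note that $0.45u_0<0.48\sigma$.

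\paragraph{Case 1: $\Delta\ge k^{-0.27}$.}
Some $G'\subseteq G$ of cost $\tOm(\mu^2)$ has all its costs in an interval $[(1-\Delta\mu^2)u',u']$, with $u'=(1+o(1))u_0$. By the minimality of $\Delta$, there is a class for $u'$ of scale at least $\Delta/2$ and cost $\tOm(\mu)$, without tiny types. It has $\tOm(\mu^2k)$ types. Those in its cheaper half $A$ cost $\tO(\sigma/\mu)$ each. So the steps of Lemma~\ref{lem:steer} cost at most some $r_1=\tO(\sigma/(\mu\Delta))$ in total.

While $r>r_1+3\sigma$, take the densest type with $\sigma/3<c_o\le r-r_1$. By \eqref{eq:excess}, this raises $\psi$ by $O(\iota_0\sigma)$ in total. Next take steps from $A$ until $\{r/u'\}\in[0.05,0.45]$, and then $\lfloor r/u'\rfloor$ steps from $G'$, always maximizing $x_o-c_o$. By \eqref{eq:excess}, these steps raise $\psi$ by $\tO(\sigma\iota_0/(\mu^3\Delta))=o(\sigma)$. They leave $r\le(0.45+\tO(\mu))u'$, contradicting \eqref{eq:fail}.

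\paragraph{Case 2: $\Delta<k^{-0.27}$.}
Here $u=(1+o(1))u_0$. Suppose the claim fails for $u$. If $Q$ has fewer than $k^{0.8}$ odd types, remove them from $Q$. We have $\sum_Q|\theta_o(u)|\le3k\Delta+O(L)$. So centering on $Q$ moves the vector of all remainders by $O(k^{0.23})$, and gives a frame $u'$ of norm $O(k^{0.23})$. Hence $\sum_o\theta_o(u')^2=\Omega(k^{0.49})$. Some class for $u'$, without tiny types, has $J$ types and scale $y$ with $Jy^2=\tOm(k^{0.49})$.

From the root, take steps from the cheaper half of this class, maximizing $x_o-c_o$, until $\{r/u'\}\in[0.05,0.45]$. They cost $O(\sqrt{\sigma/J}/y)=\tO(k^{-0.745})$. Meanwhile $x_o-c_o\le O(\sigma/\iota_0)c_o$ by Lemma~\ref{lem:snap}. So $\psi$ grows by $O(\sigma/(\iota_0Jy))=o(\sigma)$.

Apply Lemma~\ref{lem:run} with $\iota=\iota_0$ and $z=r/v$. We take $v=u'$ if the odd types were removed, and $v=u'/2$ otherwise. In both cases $\chi=0$ and the error is $o(\sigma)$. This gives $\psi\ge-0.45u'-o(\sigma)$, a contradiction.
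\end{proof}

We now fix a frame. If at most $k^{0.495}$ types are odd for the $u$ of Lemma~\ref{lem:quiet}, put $v_0=u$ and $\iota=k^{-0.499}$. Otherwise put $v_0=u/2$ and $\iota=k^{-0.493}$. Let $K$ be a constant, chosen in Section~\ref{sec:round}. Consider the frames with $|v/v_0-1|\le0.1$ whose set $Q$ omits exactly $K$ types. Centering the representation given by Lemma~\ref{lem:quiet} yields one of norm $O(k^{0.245})$. Only finitely many have smaller norm, and we fix one of least norm.

Let $\cK$ be the set of omitted types, and put $\theta_o=\theta_o(v)$ on $\cK$. Define
\[
D=\max_{o\in Q}|\theta_o|,\qquad\ell=\min\{Z,1\},\qquad\nu_1=Zk^{-0.249},\qquad\nu=Zk^{-0.246},\qquad h=h_\nu .
\]
Note that $\nu=O(\ell k^{-0.001})$.

\begin{lemma}\label{lem:frame}
This frame satisfies the hypotheses of Lemma~\ref{lem:run}, and has $O(k^{0.495})$ odd types. Also $D\le0.3$ and $\sum_Q|\theta_o|=O(\sqrt kZ)$. If $D\ge Zk^{-1/4}$, then $|\theta_o|\ge D/2$ for all $o\in\cK$.
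\end{lemma}
\begin{proof}
Some type of $G$ has remainder $\tO(k^{-0.255})$ for both $v$ and $v_0$. So $v/v_0=1+\tO(k^{-0.255})$, and the vector $(c_o/v-c_o/v_0)_o$ has norm $\tO(k^{0.245})$. Hence all but $\tO(k^{0.49})$ of the integers $j_o$ agree with those given by Lemma~\ref{lem:quiet}. This proves the first sentence.

If $|\theta_o|>0.3$ for some $o\in Q$, changing $j_o$ by one lowers $Z^2$ by at least $0.05$, and centering raises it by only $O(Z\sqrt\sigma+\sigma)=o(1)$. Similarly, suppose $o\in\cK$ has $|\theta_o|<D/2$. Exchanging it with a type attaining $D$ lowers $Z^2$ by $3D^2/4$. Centering raises it by $O(DZ\sqrt\sigma)$, which is $o(D^2)$ if $D\ge Zk^{-1/4}$. Both contradict minimality.

Finally, a type of cost at most $\sigma/100$ has $j_o=0$ and $\theta_o>0$. So at most $100k$ remainders are negative, and $\sum_Q|\theta_o|\le20\sqrt kZ$.
\end{proof}

\begin{lemma}\label{lem:finish}
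Let $\cH$ be a set of $O(1)$ types, and let $\sigma_\cH=\sum_{o\notin\cH}c_o^2$. Take a set in the initial pool of the window table, and an integer budget $b$ that is at least its weight. If $r=1-b/W\in[\iota/4,2\iota]$ and $\|r/v-z\|=O(\nu_1)$, then
\[
\psi\ge-\sigma_\cH/2+v\big(1/2-h(z)\big)-O(\zeta).
\]
\end{lemma}
\begin{proof}
We may assume $\psi\le\sigma$. Enter the window table at $b$. For a time uniform in $[0,1]$, let each $o\in Q$ with $x_o>c_o$ take steps at rate $k^{0.21}(c_o+\sigma)$. Stop early if an odd type occurs or if the steps cost more than $\iota/8$. This has probability $O(k^{-0.04})$, and we then use Lemma~\ref{lem:floor}.

Every step lowers $\psi$ by at least $x_o-c_o$, and by Lemma~\ref{lem:floor} the total decrease is $\tO(\sigma)$. So at the final position, on the event of no early stop,
\[
\E\sum_{o\in Q}(c_o+\sigma)(x_o-c_o)^+=\tO(\sigma k^{-0.21}).
\]
For $o\in\cK$ we have $x_o-c_o\le\tO(\sigma)$, again by Lemma~\ref{lem:floor}. The steps change $r/v$ modulo $1$ by at most $k^{0.21}\sum_Q(c_o+\sigma)|\theta_o|=O(Zk^{-0.29})$ in expectation. Apply Lemma~\ref{lem:run} in the table rooted at the final state. Since $h_\nu$ is concave in $\nu$, we get $\psi\ge-v(\chi+h(z))-O(\zeta)$.

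Let $A=\{o\in Q\setminus\cH:j_o\ge2(1+2\chi)\}$. Every type outside $A\cup\cH\cup\cK$ is tiny or odd, or, when $\chi=1/2$, lies in $\cJ$. So $c(A)=1-O(k^{-0.1})$. Also $(1+2\chi)|A|\le\sum_Qj_o/2\le1/v$. By the Cauchy--Schwarz inequality, $\sigma_\cH\ge(1+2\chi)v-O(\zeta)$, which completes the proof.
\end{proof}

\section{Rounding the Entries}\label{sec:round}

Choose the following constants in order: $M$ large, $K_2=M^8$, $\eps_0=1/(100K_2)$, $K_1$ large, $K=K_1+K_2$, $\delta$ small, $T$ large, and $d=2T(K+1)$.

Let $\cH$ be a set of at most $K+1$ \emph{hidden} types. Consider the following arrivals during the time interval $[0,1-\iota]$. Put $t_o=T$ if $o$ is hidden and has arrived fewer than $2T$ times, and $t_o=1$ otherwise. Type $o$ arrives at rate $t_oe^{-c_o/t_o}$. An arrival with $t_o=T$ will produce an entry, and any other arrival will be a step. Let $N_o\le2T$ be the number of entries of $o$.

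Afterwards a \emph{rule} goes through the hidden types and either \emph{keeps} or \emph{spreads} each one, depending on what has happened so far. The \emph{ideal count} is $1$ for a kept type, and uniform on $\{0,1,2\}$ for a spread type.

The actual number of entries used has mean $s=N_o/T$. If $o$ is spread and $|s-1|\le0.01$, it is $0,1,2$ with probabilities $\frac13-\frac{s-1}2,\frac13,\frac13+\frac{s-1}2$. Otherwise it is $\lfloor s\rfloor$ or $\lceil s\rceil$. In both cases it lies in $\{0,1,2\}$, and is zero with no greater probability than $\mathrm{Bin}(N_o,1/T)$. So it is below that binomial in the convex order.

Let $a_o$ be the number of steps of type $o$ plus the number of its entries used. For hidden $o$, we couple $a_o$ with the ideal count so that their expected distance is $O(T^{-1/2})+o(1)\le\delta/(K+1)$. Put
\[
z=\sum_o(1-a_o)\,c_o/v .
\]

\begin{lemma}\label{lem:poisson}
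For every $\cH$ and every rule, $\E\,h(z)\ge1/2-O(\alpha^{0.9})$.
\end{lemma}
\begin{proof}
We follow the arrivals in the long tables. The $i$th entry is given a nominal cost $b_i$, which bounds the cost of the $i$th entry of every state of the current table. We put $r=1-b/W-\sum_ib_i/T$. In the processes below, types of cost at most $3\sigma$ and of total cost at least $1/2$ arrive at rate $1-o(1)$. Hence
\begin{equation}\label{eq:time}
\text{the spent cost stays in an interval of length $x\ge\sigma$ for expected time $O(x)$.}
\end{equation}
We stop, and call the outcome \emph{bad}, if $\psi>\sigma/\alpha$, if $r<\iota/2$, or if an entry fails as described next. An outcome that ends with $r>3\iota/2$ is also bad.

\emph{Producing an entry.} Suppose $o$ arrives at a position with state $X$. Let $g$ be the least multiple of $\alpha\sqrt\sigma$ above $c_o$. Enter the entry table of the group of $X$ at cost $c_o$, using the move of $X$ for $o$. There, let every type $o'$ take steps at rate $e^{-c_{o'}}$, until the cost first reaches some $c'\ge g$. These extra steps are not counted in $a_{o'}$.

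Let $y$ be the total decrease of $\ln R$, and let $y_0=-\ln(1-x_o)$. By Lemma~\ref{lem:floor}, $y=O(\sqrt\sigma)$, so the values stay in the range of the table. By \eqref{eq:step}, $e^\psi$ is a supermartingale during the extra steps. Hence $\E(c'-y)\le c_o-y_0+O(\alpha\sigma)$. We may lower $y$ to at most $y_0+O(\alpha\sqrt\sigma)$ in expectation, while preserving this inequality and $y\ge y_0-O(\alpha\sigma)$, since $\E c'=c_o+O(\alpha\sqrt\sigma)$.

Using the extension as an entry changes $\psi$ by $\ln(1-(1-e^{-y})/T)+c'/T$. The derivative of this expression in $y$ is $-1/T+O(\sqrt\sigma)$. Its expectation is therefore at most
\[
\ln(1-x_o/T)+c_o/T+O(\alpha\sigma).
\]
We book this change even if the entry fails. The new $\psi$ is within $O(\sigma)$ of a convex combination of two values covered by Lemma~\ref{lem:floor}, so it is at least $-\tO(\sigma)$.

By \eqref{eq:time}, $c'>g+\sigma/\alpha$ has probability $\sum_{c_{o'}>\sigma/\alpha}O(c_{o'})=O(\alpha)$. The extra steps last $O(\sqrt\sigma)$ in expectation. So with probability $1-O(k^{-0.002})$ they include no odd type and no type of $\cK$, and their remainders sum to at most $\nu_1$ in absolute value. The entry fails if any of these three conditions is violated. Otherwise $|c'-c_o-jv|\le\nu_1v$ for one of $O(1/\alpha)$ integers $j$. Let $b_i$ be $c_o+(j+\nu_1)v$, rounded down to a multiple of $1/W$. Then $c'\le b_i\le c'+O(\alpha\sigma)$.

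If the new $\psi$ is at most $\sigma/\alpha$, then $|y-g|=O(\sigma/\alpha)$. So the group has a candidate whose entry costs at most $b_i$ and which, by \eqref{eq:group}, realizes the booked change up to $O(\alpha\sigma)$. Pass to the table of the longest prefix in which all new entries cost at most $b_i$. The entry also fails if this prefix misses our candidate. For each $j$, fewer than $\lceil\alpha^2k\rceil$ candidates of cost at most $b_i$ are missed. These belong to $O(\alpha k)$ blocks, which are determined by $o$ and the current table. By \eqref{eq:time}, $o$ arrives in one of these blocks with probability $O(\alpha)$.

\emph{The whole process.} By \eqref{eq:step},
\[
\sum_ot_oe^{-c_o/t_o}\big((1-x_o/t_o)e^{c_o/t_o}-1\big)\le\sum_ot_o(1-e^{-c_o/t_o})-1\le-\sigma_\cH/2+O(\sigma^{3/2}).
\]
Since $\ln s\le s-1$, this bounds the drift of $\psi$, apart from $O(1)$ corrections of mean $O(\alpha\sigma)$. In particular $\E\psi\le O(\alpha\sigma)$ when we stop. As $\psi\ge-\tO(\sigma)$, Markov's inequality gives $\Pr[\psi>\sigma/\alpha]=\tO(\alpha)$. By Chebyshev's inequality, the conditions on $r$ fail with probability $O(\sigma/\iota^2)=O(\alpha)$. Thus bad outcomes have probability $\tO(\alpha)$, and
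\[
\E\psi\le-\sigma_\cH/2+\tO(\alpha\sigma).
\]

\emph{Rounding.} In a good outcome, apply the rule, and use uniformly random entries of each type. By concavity and the convex order, applied from the last hidden type to the first, the expected value is at least $F(X)$. The expected nominal cost is unchanged. So $\E\psi$ grows by at most $O(\alpha\sigma)$. Each entry of $o$ has $\|(b_i-c_o)/v\|\le\nu_1$. Hence the realization has $\|r/v-z\|=O(\nu_1)$ and $r\in[\iota/4,2\iota]$. Compare with Lemma~\ref{lem:finish}.
\end{proof}

Let $\beta=\alpha^{3/4}$ and $P=\max_{o\in\cK}\|c_o/v\|$.

\begin{lemma}\label{lem:cases}
We have $Z>0$, no type of $Q$ is odd, and $\max\{P,D\}<\beta\ell$.
\end{lemma}
\begin{proof}
In every other case we give a rule that contradicts Lemma~\ref{lem:poisson}. The constants hidden in this proof are absolute. In Cases 1--3 we compute with the ideal counts, which changes $\E h$ by at most $2\delta$.

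\paragraph{Case 1: at least $K_1$ types have $|\theta_o(v)|\ge\eps_0$.}
Among $K_1$ such types, hide those of the largest class. Spread them one at a time until $\{z\}\in[0.05,0.45]$, and keep the rest. By Lemma~\ref{lem:steer}, it suffices that $O(1/\eps_0)$ consecutive ideal counts equal $2$. For large $K_1$ this happens with probability $0.99$. So $\E h\le0.47+2\delta+o(1)$.

\medskip
In the remaining cases, at least $K_2$ types of $\cK$ have $|\theta_o|<\eps_0$. By Lemma~\ref{lem:frame}, $D\le2\eps_0$. The hidden set will be $\cK$ and at most one more type. Let
\[
X=\sum_{o\in Q\setminus\cH}(1-a_o)\theta_o,\qquad Y=\sum_{o\in\cK}\xi_oc_o/v,
\]
where the $\xi_o$ are independent and uniform on $\{-1,0,1\}$. Then $|\E X|=O(\iota Z)$. We note that $\E\{Y'\}\le1/2$ for every symmetric $Y'$, and we use two classical estimates.

First, a sum of $m$ numbers of absolute value at least $s$, with independent random signs, lies in a given open interval of length $2s$ with probability $O(m^{-1/2})$ \cite{Er45}. We apply this to the $K_2$ types above, whose remainders sum to at most $0.01$ in absolute value. By Lemma~\ref{lem:frame},
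\begin{equation}\label{eq:LO}
\Pr\big[\|2Y\|<2M^3D\big]=O(1/M)\qquad\text{if }D\ge Zk^{-1/4}.
\end{equation}

Second, let $X_i$ be independent with mean zero and total variance $1$. The distribution function of their sum differs from the standard normal one at $x$ by $O(\sum\E|X_i|^3/(1+|x|^3))$ \cite{Bi66,CS01}. Suppose $Z>MD$, so that $D/\ell\le1/M$. Let $\Gamma$ be a centered normal variable with the variance of $X$. Integration by parts shows that, for every $1$-periodic $m$ with variation $O(1)$ per period,
\begin{equation}\label{eq:BE}
|\E\,m(X)-\E\,m(\Gamma)|=O(D/\ell+k^{-0.2}).
\end{equation}
Modulo $1$, the density of $\Gamma$ is $O(1/\ell)$ everywhere and $\Omega(1/\ell)$ on $[-\ell/2,\ell/2]$.

\paragraph{Case 2: some $o^*\in Q$ is odd.}
Hide $\cK\cup\{o^*\}$, and spread $\cK$. Let $x$ be the value $z$ would have if $o^*$ were kept, so that $2x\equiv2X+2Y$ modulo $1$. Spread $o^*$ if and only if $\{x\}\ge1/2$. With $s=4\max\{D,\ell/M\}$, we have
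\[
\E\{2x\}\le1/2+O(1/M)\qquad\text{and}\qquad\Pr[\|2x\|<s]=O(1/M).
\]
For $Z>MD$ this follows from \eqref{eq:BE}. For $Z\le MD$ it follows from \eqref{eq:LO} and $\Pr[|X|>M^2D]=O(M^{-2})$.

If $\|2x\|\ge s$, then $h(z)\le\{2x\}/2+D+o(1)$, with an additional $1/2$ when $o^*$ is spread and its count is $1$. So $\E h\le1/4+1/6+O(1/M)+2\delta<0.45$.

\paragraph{Case 3: no type of $Q$ is odd, and $Z\le MD$.}
Hide $\cK$. The variance of $X$ is $(1-o(1))Z^2$, and its fourth central moment is at most $4Z^4$. So $\Pr[X\ge c_1Z]\ge c_1$ for an absolute constant $c_1>0$. On this event keep all of $\cK$, and otherwise spread all of it.

Outside an event of probability $O(1/M)$, we have $|X|\le M^2D$ and $\|Y\|\ge M^3D$. Then $h(z)\le M^2D+o(1)$ if we keep, and $h(z)\le\{Y\}+M^2D+o(1)$ if we spread. Hence $\E h\le(1-c_1)/2+O(1/M)+2\delta$. This includes the case $Z=0$.

\paragraph{Case 4: no type of $Q$ is odd, $Z>MD$, and $\max\{P,D\}\ge\beta\ell$.}
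Hide $\cK$. Spread all of it if $\{X\}\ge1/2$, and otherwise keep all of it. For $\{x\}\ge1/2$, the symmetry of $Y$ gives
\[
\E\{x+Y\}=\{x\}-\tfrac12\Pr\big[\|Y\|\ge\|x\|\big].
\]
Let $s=\min\{1,\max\{P,MD\}/\ell\}$, so that $s\ge\beta$. By conditioning on all terms of $Y$ except one that attains $P$, we get $\Pr[\|Y\|\ge P/2]\ge1/3$. If $P<MD$, then $D\ge\beta\ell/M\ge Zk^{-1/4}$, and \eqref{eq:LO} applies. Either way $\Pr[\|Y\|\ge s\ell/2]\ge1/3$. So with $\Gamma$ for $X$, ideal counts, and $\{z\}$ for $h(z)$, the expectation is at most $1/2-\Omega(s)$.

We now undo these three replacements. Returning to $h$ adds $\tO(\nu/\ell)=o(s)$. Given the decision, the actual counts shift $z$ by an amount independent of $X$. Modulo $1$ this amount is nonzero with probability at most $\delta$, and has expected size at most $\delta P$. This adds $O(\delta s)$. Returning to $X$ adds $O(s/M)$ by \eqref{eq:BE}. Hence $\E h\le1/2-\Omega(\beta)$, whereas $\alpha^{0.9}=o(\beta)$.
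\end{proof}

\section{The Remaining Case}\label{sec:last}

By Lemma~\ref{lem:cases}, every $c_o/v$ is within $\beta\ell$ of an integer. Center the frame on all types. This changes $1/v$ by $O(\beta\ell)$ and turns it into the integer $N=\sum_oj_o/2\in[k/2,7k]$. In particular, Lemma~\ref{lem:finish} applies with $z=Nr$.

We return from types to the elements of $O$. Let $\theta_a$ now be the signed distance from $Nc_a$ to the nearest integer. The virtual types contributed only $O(\beta^2\ell^2/\alpha)=o(Z^2)$ to $Z^2$. So, after changing $Z$ and $\ell$ by a factor $1+o(1)$,
\[
\sum_{o\in O}\theta_o=0,\qquad\sum_{o\in O}\theta_o^2=Z^2,\qquad\sum_{o\in O}|\theta_o|=O(\sqrt kZ),\qquad|\theta_o|\le2\beta\ell .
\]
Put $\omega=L^{-10}$, $s_1=\omega^{3/2}\ell$, $s_2=\omega^5\ell$ and $\tau=s_1^2/Z^2\le\omega^3$. Call $a$ \emph{idle} if $Nc_a<1/2$. Partition the elements by idleness, by the sign of $\theta_a$, and by $|\theta_a|$ up to a factor $1+\omega$. Some part $B$, with $|\theta_a|\in[y,(1+\omega)y]$, has $\sum_{O\cap B}\theta_o^2=\xi Z^2$ with $\xi=\Omega(\omega/L)$.

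The procedure $\lat$ tries all values of $N$, $\iota$ and $B$, and all values of $Z\in[1/W,k]$ and $\xi$ up to relative error $\omega^4$. It uses only elements with $|\theta_a|\le3\beta\ell$. For a $1$-periodic $\varphi$ with values in $[0,2]$, let $\varphi_t$ be its convolution with the centered normal density of variance $t$. Then $\partial_t\varphi_t=\varphi_t''/2$ and $|\varphi_t^{(j)}|=O(t^{-j/2})$.

A run has two stages. In a stage with parameters $(\varphi,r_1,\Sigma,\Lambda,\eps_1)$, we repeatedly make the move that most decreases
\[
\Psi=\ln R-\Lambda r+\frac{\varphi_t(z)+\eps_1\ln t}{N},\qquad t=s_2^2+\Sigma\,(r-r_1),
\]
until $r\le r_1$. Initially $r=1$ and $z=0$. Inserting $a$ lowers $r$ by $c_a$ and $z$ by $\theta_a$, even if $a$ is already present. Let $\varphi^*(z)=2$ for $\|z\|\le2Ls_2$, and $\varphi^*(z)=\{z\}$ otherwise. Define
\[
\varphi^\circ=\min\big\{\varphi^*_{s_2^2+s_1^2},\ \varphi^*_{s_2^2+(1-\xi/2)s_1^2}\big\}.
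\]
Below, $C$ denotes sufficiently large constants.

\emph{Stage 1} has parameters $(\varphi^\circ,\ \iota+\tau,\ Z^2,\ 1+\sigma/2-C\omega^4L\sigma,\ C\omega^4)$. Its moves are insertions. Marginal values are evaluated lazily, with precision $\eps=\omega^4$ for idle elements and $\eps=\omega^4\sigma$ for the others. A move is credited with $1-\eps$ times its stored bound.

\emph{Stage 2} has $\varphi=\varphi^*$, $r_1=\iota$, $\Lambda=1-CL\sigma$ and $\eps_1=C(\omega^4+\xi\omega^2)$. An idle element is now paid for but not added. The other elements are evaluated exactly. The stage is run in two modes.
\begin{itemize}
\item In the first mode, $\Sigma=Z^2$ and the moves are insertions.
\item In the second mode, $\Sigma=(1-\xi/2)Z^2$ and elements of $B$ are only \emph{half inserted}. Such an element is present with probability $1/2$, and changes $r$ and $z$ by half the usual amounts. When a second element is half inserted, we keep exactly one of the two, choosing the smaller $\Psi$. An element still pending at the end is kept or dropped in the same way.
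\end{itemize}

\begin{lemma}\label{lem:lat}
$\lat$ makes $nk^2\beta(\log nW)^{O(1)}$ queries. One of its runs ends with $r\in[\iota/2,2\iota]$ and
\[
\psi+v\,h(Nr)\le-\sigma/2+v/2-\sigma/L^{27}.
\]
\end{lemma}
\begin{proof}
Consider the correct guesses. We first show that some move always decreases $\Psi$. Give the move of $o\in O$ a multiplier $\pi_o$. In Stage 1 let $\pi_o=e^{-\Lambda c_o}$. In Stage 2 let $\pi_o=1$, or $\pi_o=2$ for a half insertion. Idle elements of $O$ are tiny, so their total relative gain is $O(L\sigma)$. In Stage 1, the weighted sum of the changes in $\ln R-\Lambda r$ is at most
\[
\sum_o(1-e^{-\Lambda c_o})-1+O(\omega^4L\sigma)\le0 .
\]
In Stage 2 it is at most $\Lambda-1+O(L\sigma)\le0$.

A move changes $t$ by $O(Z^2\sqrt\sigma)=O(\ell^2k^{-0.01})$, and changes $z$ by $O(\beta\ell)$. Expand $\varphi_t(z)$ to first order in $t$ and to second order in $z$, and sum with the multipliers. The term in $\varphi_t'$ is $O(\sqrt\sigma Z/\sqrt t)$, since $\sum\theta_o=0$. The terms in $\varphi_t''$ and $\partial_t\varphi_t$ cancel up to $O(\omega^4Z^2/t)$. The remainder is $\tO(\beta Z^2/t)$. All three errors are $O(\omega^4Z^2/t)$, while $\eps_1\ln t$ contributes $-\Omega(\eps_1Z^2/t)$.

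Keeping a random one of two half inserted elements $a,a'$ does not lower the expected value, by submodularity. The two outcomes move $r$ and $z$ by opposite amounts. So the better one raises $N\Psi$ by
\[
O\big(\omega^2y^2/t+(c_a^2+c_{a'}^2)Z^4/s_2^4\big).
\]
When comparing moves, we charge a half insertion of $a$ a fee of order $\omega^2y^2/t+c_a^2Z^4/s_2^4$, which pays for this increase. The weighted sum of the fees is $O((\xi\omega^2+\omega^4)Z^2/t)$, and it is also absorbed by $\eps_1$. The final pending element raises $N\Psi$ by only $\tO(\beta^2)$.

Hence each move lowers $\Psi$ by $\Omega(\sigma\omega^4/|O|)$ beyond its fee. In particular, polynomially many moves suffice. We abort any run in which no such move exists.

We have $h\le\varphi^*_{s_2^2}+O(\omega^4)$. Since $\varphi^\circ$ is $O(1/s_1)$-Lipschitz, also $\varphi^\circ\le\varphi^\circ_{s_2^2}+O(\omega^{7/2})$. Chain the two stages, and take the better mode. With $\Gamma$ centered normal of variance $(1-o(1))Z^2$, we obtain
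\[
\psi+v\,h(Nr)\le-\sigma/2+v\,\E\varphi^\circ(\Gamma)+O\big(\sigma L(\omega^3+\xi\omega^2)\big).
\]
By symmetry, each of the two functions defining $\varphi^\circ$ has mean $1/2+O(L\omega^5)$ at $\Gamma$. For $z\in[s_1,2s_1]$ and $t=\Theta(s_1^2)$,
\[
\varphi^*_t(z)=z+\Pr[\mathcal N(0,t)<-z]+O(L\omega^{7/2}).
\]
So the two functions differ by $\Omega(\xi)$ on this interval. Modulo $1$, $\Gamma$ falls in it with probability $\Omega(\omega^{3/2})$. Therefore $\E\varphi^\circ(\Gamma)\le1/2-\Omega(\xi\omega^{3/2})$. This gain dominates the errors, and it is $\Omega(L^{-26})$.

It remains to count queries. A run queries each idle element $(\log n)^{O(1)}$ times. It queries every other element that it uses $k(\log n)^{O(1)}$ times, since Stage 2 changes its state only $O(k)$ times. An element of cost between $1/(14k)$ and $\sqrt\sigma$ satisfies $\|Nc_a\|\le3\beta$ for only $O(k\beta+\sqrt k)$ values of $N$.
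\end{proof}

Since $\zeta=o(\sigma/L^{27})$, Lemma~\ref{lem:lat} contradicts Lemma~\ref{lem:finish} with $\cH=\emptyset$. This proves Proposition~\ref{prop:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_0=\gamma/20$, and run the algorithm of Lemma~\ref{lem:large}. Next, for each estimate of $\sigma$, run a binary search for $V$ between $\max_af(\{a\})$ and $n+1$ times this value. Raise $V$ whenever Algorithm~\ref{alg:main} reaches $R\le e^{-1-5\zeta}$, and abort calls that exceed their stated bounds. Return the best feasible set found.

If $k\ge n^{1/2+2c_0}$, Lemma~\ref{lem:large} gives the ratio. Otherwise consider the right estimate. By Proposition~\ref{prop:main}, after $O(\log n)$ calls we have succeeded with some $V$ that is at least $1-\zeta/10$ times the optimum. The ratio is then at least
\[
(1-\zeta/10)(1-\zeta)(1-e^{-1-5\zeta})\ge1-e^{-1}.
\]
By Lemmas~\ref{lem:queries} and~\ref{lem:lat}, each call makes $nk^{2-3\gamma/4}(\log nW)^{O(1)}\le n^{2-2c_0}(\log nW)^{O(1)}$ queries.

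The tables are computed from upper envelopes of polynomially many lines. Logarithms and Gaussian integrals are needed only to inverse polynomial accuracy. So the running time is polynomial.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:run}}\label{app:run}

We describe a random path from the given position. We bound the expected growth of $\psi$ along it and the expected final value of $r$. The lemma then follows from \eqref{eq:fail}.

\paragraph{Random steps.}
Call $o\in Q$ \emph{active} if $c_o\le r/2$. Let each active type take steps at rate $1$, until $r<k^{-0.89}$. Active types have total cost $1-O(k^{-0.04})$, and \eqref{eq:time} holds. So the process lasts $O(\iota)$ in expectation, and $o\in Q$ is inactive for expected time $O(c_o)$. By \eqref{eq:excess}, the drift of $\psi$ is at most the sum of $p_o$ over the types that are not active. Thus $\E\psi$ grows by $O(\sum_oc_op_o+\iota\sum_{o\notin Q}p_o)$.

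The sum of the remainders of the steps is a martingale of variance $O(Z^2\iota)$ plus a drift. As $\sum_Q\theta_o=0$, the drift has expected size $\sum_QO(c_o)|\theta_o|=O(\sqrt\sigma Z)$. An odd type occurs with probability $O(k^{-0.002})$.

\paragraph{Parity.}
Without odd types, $r/v$ now equals $\{z\}+j$, up to the remainders and the initial error $\|r/v-z\|$. Here $j$ is an integer whose parity changes exactly at the steps from $\cJ$. This parity matters only when $v=u/2$.

Suppose $v=u/2$ and $|\cJ|\ge k^{0.8}$. At least half of $\cJ$ has $c_o\le2k^{-0.9}$ and $|\theta_o|\le2Zk^{-0.4}$. If $j$ is odd, take one step of such a type, maximizing $x_o-c_o$. This raises $\psi$ by $O(k^{-0.8}\sum_op_o)$.

Suppose $v=u/2$ and $J=|\cJ|<k^{0.8}$. During the random steps, the process $(-1)^je^{-2Jr}$ has drift equal to itself times
\[
\sum_{o\text{ active}}(e^{2Jc_o}-1)-2\sum_{o\in\cJ\text{ active}}e^{2Jc_o}.
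\]
Since $2c_o\le r$, this factor has absolute value at most
\[
O\big(Je^{Jr}(k^{-0.04}+J\sigma+c(\cJ))\big)+2\,|\{o\in\cJ\text{ inactive}\}| .
\]
By \eqref{eq:time} and $c(\cJ)\le k^{-0.1}$, the total expected drift is $O(k^{-0.04})$. The process starts at absolute value $k^{-\omega(1)}$, and ends at $(-1)^j+O(k^{-0.09})$. So $j$ ends odd with probability $1/2+O(k^{-0.04})$.

\paragraph{Last steps.}
There are $\tOm(k)$ types in $G\cap Q$ with $|\theta_o|=\tO(Z/\sqrt k)$, and they satisfy $c_o=u+v\theta_o$. As long as all of them fit, take the one maximizing $x_o-c_o$. There are $O(k^{0.11})$ such steps. They raise $\psi$ by $\tO(k^{0.11}\sigma\sum_op_o)$, and their remainders total $\tO(Zk^{-0.39})$.

Let $\Xi$ be the sum of three terms: the initial error, the absolute value of the sum of the remainders of the random steps, and a sufficiently large term $\tO(Zk^{-0.39})$. Then $3\,\E\,\Xi\le\nu$. The final $r/v$ is always at most $2+\tO(Z/\sqrt k)$. If no odd type occurred and $\Xi\le\{z\}$, it is at most $\{z\}+\Xi$, plus $1$ when $v=u/2$ and $j$ is odd. By Markov's inequality,
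\[
\E[r/v]\le\chi+h_\nu(z)+O(k^{-0.002})+\tO(Z/\sqrt k),
\]
as required. \qed

\end{document}
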